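\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newenvironment{pf}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1.}]}{\hfill$\blacksquare$\end{trivlist}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\Oh}{\mathcal O}
\newcommand{\fin}{\hfill$\diamond$}

\begin{document}

\title{\bf\Large On Constrained Input Selection and Treewidth:\\
Base Five Is Optimal under the Primal Pathwidth SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum constrained input selection (minCIS) problem asks for the fewest
columns of a given input matrix that make a linear system structurally
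controllable. Pequito, Kar and Aguiar proved that its decision version, the
CIS, is NP-complete, by a reduction from set covering. We sharpen this result
to matching exponential bounds, the lower one being conditional. Given a tree
decomposition of the system digraph of width $w$, we solve the minCIS
deterministically in time $5^w$, up to a polynomial factor. On path
decompositions, the base $5$ can be lowered if and only if the primal
pathwidth strong exponential time hypothesis (pw-SETH) is false. Both
statements hold with base $4$ for triangular dynamics, and with base $3$ for
dynamics with a symmetric zero pattern. Since set covering has base $2$, the
general problem is strictly harder in this sense, assuming the pw-SETH. We also
reduce every CIS instance to set covering, with a growth in width that is
asymptotically optimal under the same hypothesis. A six-state example
illustrates where the number five comes from.
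\end{abstract}

\section{Introduction}

The actuators of a large networked system usually have to be chosen from a
list of available devices, each acting on a prescribed group of state
variables. Many such networks can be taken apart along small sets of nodes,
and an exact design method can exploit this by treating the parts separately.
Its cost then depends on how much information must pass through each separating
node. In this paper, we determine that amount for structural controllability.

Consider the system
\begin{equation}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^p,
\end{equation}
of which only the zero patterns $\bar A\in\{0,\star\}^{n\times n}$ and
$\bar B\in\{0,\star\}^{n\times p}$ are known. A pair of patterns is
\emph{structurally controllable} if some choice of values for its stars gives a
controllable pair. Call a set $\J$ of inputs \emph{feasible} if
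$(\bar A,\bar B_{\J})$ is structurally controllable, where $\bar B_{\J}$
retains the columns indexed by $\J$. The \emph{minimum constrained input
selection} (minCIS) problem and its decision version (CIS) are as follows.

\noindent$\mathcal P_1$\quad Given $\bar A$ and $\bar B$, find a feasible set of
least cardinality, or report that none exists.\fin

\noindent$\mathcal P_1^d$\quad Given $\bar A$, $\bar B$ and $k$, decide whether
some feasible set has at most $k$ elements.\fin

Answering a question of Commault and Dion~\cite{CD}, Pequito, Kar and
Aguiar~\cite{PKA} proved that the CIS is NP-complete. They encoded set covering
with a diagonal $\bar A$. They also reduced the minCIS to minimum set covering
when $\bar A$ has a perfect matching (their Assumption~1), and asked for
reductions of more general instances to standard problems. Later work developed
approximation algorithms~\cite{MCB1,MCB2}, and studied special cases by linear
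programming~\cite{ZXLS}. Recent papers treat the numerical counterpart of the
problem~\cite{BJ} and give parameterized algorithms for fault-tolerant dedicated
inputs~\cite{WD}.

We measure an instance by the width $w$ of a given tree or path decomposition
of its system digraph, and write $\Oh^*$ to omit factors polynomial in the input
size. The closest result for this measure is due to Lampis~\cite{Lampis}. He
showed that set covering has an $\Oh^*((2-\varepsilon)^w)$ algorithm on path
decompositions, for some $\varepsilon>0$, if and only if the \emph{primal
pathwidth strong exponential time hypothesis} (pw-SETH, see
Definition~\ref{def:seth}) fails. Through the reduction of~\cite{PKA}, this gives
a conditional lower bound with base $2$ for the CIS. We know of no stronger
earlier bound in terms of width, and no stronger one holds for the instances
used in~\cite{PKA}.

The correct base turns out to depend on the dynamics. We distinguish four
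classes, each indexed by its base.
\begin{center}
\begin{tabular}{c|l}
class & patterns $\bar A$ in the class\\\hline
$\A_2$ & those with a perfect matching (full generic rank)\\
$\A_3$ & symmetric patterns (undirected networks)\\
$\A_4$ & triangular patterns, up to relabeling of the states (cascades)\\
$\A_5$ & all patterns
\end{tabular}
\end{center}

We prove three results for each $b\in\{2,3,4,5\}$ and for dynamics in $\A_b$:
(i) satisfiability reduces to the CIS with the width divided by essentially
$\log_2b$, which gives NP-completeness and, under the pw-SETH, excludes time
$\Oh^*((b-\varepsilon)^w)$; (ii) the minCIS can be solved in time $\Oh^*(b^w)$ on
tree decompositions; and (iii) on path decompositions there is a converse
reduction, so the lower bound in (i) is equivalent to the pw-SETH. The last
result also answers the request in~\cite{PKA} for reductions of general
instances, as far as exact solution is concerned. The case $b=2$ is essentially
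the known result for set covering, and is included for comparison. The cases
$b=3,4,5$ are the contribution of this paper.

\begin{remark}
In $\A_3$, only the zero pattern is symmetric, and the stars remain independent
parameters. Transposition turns each of our results into one on output
selection for structural observability.\fin
\end{remark}

Several general techniques are borrowed. Lower bounds obtained by sending groups
of bits along parallel chains of gadgets originate in~\cite{LMS}. Reductions in
both directions that control the width appear in~\cite{IY,Lampis}, and
Lemma~\ref{lem:leak} below plays the role of the monotone multi-assignments
of~\cite{Lampis}. Inclusion--exclusion and subset convolution on tree
decompositions are standard~\cite{BHKK,RBR,Book}. The ingredients specific to
this paper are the subsystems that carry $3$, $4$ and $5$ values through one
vertex, and the arguments showing that so many values suffice.

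Section~\ref{sec:prelim} collects the terminology and some auxiliary results.
Section~\ref{sec:main} presents the lower and upper bounds, and
Section~\ref{sec:converse} the converse reduction. Section~\ref{sec:example}
works through an example, and Section~\ref{sec:concl} concludes. The algorithm is
given in the Appendix.

\section{Preliminaries and Terminology}\label{sec:prelim}

A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of
vertices, called \emph{bags}. The bags containing any given vertex must form a
nonempty subtree, and the ends of every edge must share a bag. The \emph{width}
is the largest bag size minus one. If the tree is a path, we have a \emph{path
decomposition}. Edge directions are ignored, and decompositions are always
supplied with the input.

A path decomposition of width $w$ yields a \emph{sweep}: a sequence of events
in which every vertex \emph{enters} once and later \emph{leaves}, and every edge
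is \emph{scanned} once while its ends are present. Between consecutive bags we
let departures precede arrivals, so at most $w+1$ vertices are present at any
time. The times at which a given connected subgraph has a present vertex form an
interval.

The \emph{primal graph} of a formula in conjunctive normal form (CNF) joins two
variables if they share a clause. By a formula \emph{of width $t$} we mean a
formula together with a path decomposition of this graph of width $t$.

\begin{definition}[\cite{Lampis}]\label{def:seth}
The pw-SETH asserts that there is no $\varepsilon>0$ for which satisfiability of
3-CNF formulas of width $t$ can be decided in time
$\Oh^*((2-\varepsilon)^t)$.\fin
\end{definition}

Longer clauses make no difference. Indeed, split such a clause into the usual
chain of 3-clauses, and insert copies of a bag containing its variables, each
enlarged by two consecutive chain variables. Doing so for all clauses increases
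the width by at most $2$.

\begin{remark}
In particular, the pw-SETH holds if CNF formulas with $N$ variables and clauses of
unrestricted length cannot be decided in time $\Oh^*((2-\varepsilon)^N)$ for any
$\varepsilon>0$. The refutations of the exponential time hypothesis announced
in 2026 concern clauses of bounded length, and leave that statement
open~\cite{SH}. We use neither the exponential time hypothesis nor its
refutation.\fin
\end{remark}

\subsection{Structural Systems}

The \emph{system digraph} has a set $\X=\{x_1,\dots,x_n\}$ of states and inputs
$u_1,\dots,u_p$. It has an edge $x_i\to x_j$ if $\bar A_{ji}=\star$, and an edge
$u_i\to x_j$ if $\bar B_{ji}=\star$. The \emph{state digraph} is the part induced
by $\X$. A \emph{source} is a strongly connected component of the state digraph
that receives no edge from another state (a non-top linked SCC in~\cite{PKA}). A
set $\J$ of inputs \emph{covers} a source if some edge goes from $\J$ into it.

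A \emph{$\J$-matching} is a set of edges with distinct tails in $\X\cup\J$, such
that each state is the head of exactly one of them. A \emph{perfect matching} is
an $\emptyset$-matching. The classical criterion reads as follows.

\begin{proposition}[\cite{Lin,Survey}]\label{prop:lin}
A set $\J$ is feasible if and only if it covers every source and a $\J$-matching
exists.\fin
\end{proposition}

It is convenient to give each state $x$ an \emph{in-slot} $x^-$ and an
\emph{out-slot} $x^+$, and each selected input $u$ an out-slot $u^+$. A chosen
edge $v\to x$ \emph{occupies} $v^+$ and $x^-$. Thus, a $\J$-matching occupies every
in-slot, and no slot twice. The criterion simplifies for cascades and for
undirected networks.

\begin{lemma}\label{lem:tri}
Let $\bar A\in\A_4$, so that every source is a single state. Delete the self-loop
of each source $x$ that has one, and give each edge $u\to x$ with $u\in\J$ the
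additional option of occupying $\{x^-,x^+\}$ instead of $\{u^+,x^-\}$. Then $\J$ is
feasible if and only if edges can be chosen that occupy every in-slot and no slot
twice.\fin
\end{lemma}

\begin{pf}
If $\J$ is feasible, take a $\J$-matching. Replace each deleted self-loop in it
by an edge from $\J$ into the same source, used with the additional option.
Conversely, the in-slot of a source can only be occupied by an edge from $\J$, so
all sources are covered. Replacing each use of the additional option by the
self-loop gives a $\J$-matching.
\end{pf}

For $S\subseteq\X$, let $\Gamma(S)$ be the set of states with an edge into $S$.
The next proof uses the familiar argument for critical independent
sets~\cite{CQZ}.

\begin{lemma}\label{lem:sym}
Let $\bar A\in\A_3$, so that the sources are the connected components of the state
digraph. Let $\X_0$ be the union of those that have a perfect matching. One can
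find in polynomial time a set $D\subseteq\X\setminus\X_0$, with
$D\cap\Gamma(D)=\emptyset$, such that $\J$ is feasible if and only if it covers
every component in $\X_0$ and the states of $D$ can be matched to distinct
in-neighbors in $\Gamma(D)\cup\J$.\fin
\end{lemma}

\begin{pf}
Let $Y=\X\setminus\X_0$. By bipartite matching and K\"onig's theorem, find
$S\subseteq Y$ maximizing $|S|-|\Gamma(S)|$, and put $D=S\setminus\Gamma(S)$.
Symmetry gives $\Gamma(D)\subseteq\Gamma(S)\setminus S$. Hence,
$D\cap\Gamma(D)=\emptyset$ and
\[
|D|-|\Gamma(D)|\ \ge\ |S\setminus\Gamma(S)|-|\Gamma(S)\setminus S|
\ =\ |S|-|\Gamma(S)|,
\]
so $D$ is also a maximizer. For $Q\subseteq Y\setminus D$, comparing $D\cup Q$ with
$D$ gives $|\Gamma(Q)\setminus\Gamma(D)|\ge|Q|$. By Hall's theorem, the states of
$Y\setminus D$ can be matched to distinct in-neighbors in $Y\setminus\Gamma(D)$.

Together with a perfect matching of $\X_0$, this extends any matching of $D$ to a
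$\J$-matching. Such a matching uses an input in every component outside $\X_0$,
so these components are covered. The stated conditions are therefore sufficient.
Their necessity is immediate from Proposition~\ref{prop:lin}.
\end{pf}

\subsection{Register Programs}

Both of our reductions pass through the following intermediate problem.

\begin{definition}
A \emph{$b$-ary program} has $r$ registers with values in $\{0,\dots,b-1\}$,
initially zero, and a finite sequence of instructions. An instruction names at
most $q$ registers and lists the allowed pairs (old contents, new contents) for
them. It leaves the other registers unchanged. The program \emph{accepts} if all
instructions can be executed in order, each with an allowed pair.\fin
\end{definition}

The \emph{arity} $q$ is always a constant. It may depend on a fixed accuracy
$\delta>0$, as may the constants in the $\Oh$ notation.

\begin{lemma}\label{lem:prog}
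The following transformations take polynomial time and preserve the answer:
\begin{enumerate}
\item[(a)] from a 3-CNF formula of width $t$ to a binary program with $t+1$
registers;
\item[(b)] from a binary program with $r$ registers to a 3-CNF formula of width at
most $r+\Oh(1)$;
\item[(c)] for fixed integers $\beta,b\ge2$ and fixed $\delta>0$, from a
$\beta$-ary program with $r$ registers to a $b$-ary program with at most
$(1+\delta)r\log_b\beta+\Oh(1)$ registers.\fin
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Follow the sweep. When a variable enters, give it a free register and write
an arbitrary bit there. The variables of a clause form a clique, so they are all
present at some time. At that time, test the clause without changing the
registers.

(b) Create a variable for the initial value of each register, forced to be zero,
and a new variable each time an instruction names that register. Exclude every
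forbidden pair of an instruction by one clause. The bag of the instruction
consists of the $r$ current variables and its at most $q$ new ones. Finally, split
the long clauses.

(c) Choose positive integers $g,h$ with
$\log_b\beta\le h/g\le(1+\delta)\log_b\beta$, so that $\beta^g\le b^h$. Divide the
registers into $\lceil r/g\rceil$ blocks of size at most $g$. Encode each block
injectively in $h$ new registers, sending zero to zero. Each instruction now acts
on the encodings of the at most $q$ blocks that it meets.
\end{pf}

A program can keep a \emph{counter} modulo $b^\kappa$ in $\kappa+\Oh(1)$ registers.
Let $d_1,\dots,d_\kappa$ be its digits, least significant first. Suppose that an
integer $\gamma$ with $|\gamma|\le K$, for a constant integer $K\ge1$, is stored
in $\Oh(1)$ registers. To add it to the counter, execute
\[
(d_i,\gamma)\ \longmapsto\
\bigl((d_i+\gamma)\bmod b,\ \lfloor(d_i+\gamma)/b\rfloor\bigr),
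\qquad i=1,\dots,\kappa .
\]
The bound $|\gamma|\le K$ is preserved, so these instructions have constant arity.
Equality of the counter with a prescribed number is tested digit by digit.

An execution is \emph{leaky} if, just before each instruction, the registers that
it names are allowed to decrease. Ordinary executions are a special case. Leaks
can be made useless at a small cost.

\begin{lemma}\label{lem:leak}
A $b$-ary program $\Pi$ with $r$ registers and $m$ instructions can be transformed in
polynomial time into a $b$-ary program $\Pi'$ with $r+\Oh(\log(m+r))$ registers and
the following properties. If $\Pi$ accepts, then $\Pi'$ accepts. If $\Pi'$ has a
complete leaky execution, then $\Pi$ accepts.\fin
\end{lemma}

\begin{pf}
Append $r$ instructions that reset the registers to zero, and introduce a counter
with the least $\kappa$ such that $b^\kappa>qb(m+r)$. Let each of the $m+r$
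instructions also write into $\gamma$ the sum of its new values minus the sum of
its old values, and then add $\gamma$ to the counter. At the end, test that the
counter is zero. Finally, replace each auxiliary register, with value $s$, by a
pair holding $(s,b-1-s)$. An initial instruction sets the pair to $(0,b-1)$, and
every later instruction that uses it requires its two entries to sum to $b-1$.

Consider a complete leaky execution of $\Pi'$. No auxiliary pair leaks, since its
sum would then be too small. The original registers begin and end at zero. Hence,
the total amount leaked equals the sum of the numbers added to the counter. This
total is nonnegative, less than $b^\kappa$, and zero modulo $b^\kappa$. So nothing
leaks, and $\Pi$ accepts. Conversely, in an accepting execution of $\Pi$, followed
by the resets, the added numbers sum to zero, and $\Pi'$ accepts.
\end{pf}

\section{Main Results}\label{sec:main}

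We first strengthen the NP-completeness theorem of~\cite{PKA}
(Theorem~\ref{thm:hard}) and deduce the lower bounds
(Corollary~\ref{cor:lower}). We then show that these bounds are attained
(Theorem~\ref{thm:alg}).

\begin{theorem}\label{thm:hard}
Fix $b\in\{2,3,4,5\}$ and $\delta>0$. A 3-CNF formula $\varphi$ of width $t$ can be
transformed in polynomial time into a CIS instance with $\bar A\in\A_b$, whose
answer is yes if and only if $\varphi$ is satisfiable, together with a path
decomposition of its system digraph of width at most
\[
(1+\delta)\,\frac{t}{\log_2b}+\Oh(\log|\varphi|).
\]
Each weakly connected component of the state digraph has at most four states, and
$\bar A$ is diagonal if $b\le3$.\fin
\end{theorem}

The proof rests on a small system, called a \emph{link}, that passes one of $b$
values through a single vertex. The value may decrease on the way, but it cannot
increase.

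\begin{lemma}\label{lem:link}
For each $b\in\{2,3,4,5\}$, there is a system digraph whose vertices are partitioned
into $V_L$, $\{z\}$ and $V_R$, with no edge between $V_L$ and $V_R$, and with the
following property. Call the inputs in $V_L\cup\{z\}$ \emph{left ports}, and those
in $V_R$ \emph{right ports}. There are sets $L_0,\dots,L_{b-1}$ of left ports and
$R_0,\dots,R_{b-1}$ of right ports such that $L_s\cup R_{s'}$ is feasible if $s'=s$
and infeasible if $s'>s$.\fin
\end{lemma}

\begin{pf}
In each case, $V_R$ consists of the primed vertices. The letters $a,c,d,e$ denote
inputs and $x,y,z$ denote states, except that $z$ is an input when $b=3$. In a
Boolean condition, an input stands for the statement that it is selected. We apply
Proposition~\ref{prop:lin}.

\emph{Case $b=2$.} The edges are $z\to z$, $a\to z$ and $a'\to z$. A selection is
feasible if and only if $a\vee a'$.

\emph{Case $b=3$.} The edges are
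\[
x'\to x',\quad z\to y,\quad z\to y',\quad z\to x',\quad
a\to y,\quad a'\to y',\quad c'\to x'.
\]
If $z$ is not selected, feasibility means $a\wedge a'\wedge c'$. If $z$ is selected,
it covers all three sources but can be matched to only one of $y,y'$, so
feasibility means $a\vee a'$.

\emph{Case $b=4$.} The edges are
\[
z\to y,\quad z\to y',\quad a\to z,\quad a'\to z,\quad c\to y,\quad c'\to y'.
\]
The source $z$ must be matched to an input, and it can itself serve only one of
$y,y'$. Feasibility means $(a\vee a')\wedge(c\vee c')$.

\emph{Case $b=5$.} The edges are
\[
\begin{array}{lllllll}
z\to z',& z\to y,& a\to z,& c\to y,& d\to z,& d\to x,& e\to x,\\
z'\to z,& z'\to y',& a'\to z',& c'\to y',& d'\to z',& d'\to x',& e'\to x'.
\end{array}
\]
We only use selections containing exactly one of $d,e$ and exactly one of $d',e'$.
These two inputs must be matched to $x$ and $x'$, and they cover these two sources.
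The states $z$ and $y'$ then compete for the tail $z'$, their alternatives being $a$
and $c'$. Likewise, $z'$ and $y$ compete for the tail $z$, their alternatives being
$a'$ and $c$. The remaining source is $\{z,z'\}$. Thus, such a selection is feasible
if and only if
\[
(a\vee c')\ \wedge\ (a'\vee c)\ \wedge\ (a\vee d\vee a'\vee d').
\]

Table~\ref{tab:links} defines $L_s$ and $R_s$. Its last column results from
substituting $L_s$ in the conditions above. In each row, that condition is satisfied
by $R_s$ and by no $R_{s'}$ with $s'>s$.
\end{pf}

\begin{table}[ht]
\centering
\caption{The selections used in the four links.}\label{tab:links}
\begin{tabular}{c|c|l|l|l}
$b$&$s$&$L_s$&$R_s$&requirement on the right ports, given $L_s$\\\hline
2&0&$\emptyset$&$\{a'\}$&$a'$\\
 &1&$\{a\}$&$\emptyset$&none\\\hline
3&0&$\{a\}$&$\{a',c'\}$&$a'\wedge c'$\\
 &1&$\{z\}$&$\{a'\}$&$a'$\\
 &2&$\{z,a\}$&$\emptyset$&none\\\hline
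4&0&$\emptyset$&$\{a',c'\}$&$a'\wedge c'$\\
 &1&$\{c\}$&$\{a'\}$&$a'$\\
 &2&$\{a\}$&$\{c'\}$&$c'$\\
 &3&$\{a,c\}$&$\emptyset$&none\\\hline
5&0&$\{e\}$&$\{a',c',e'\}$&$a'\wedge c'$\\
 &1&$\{c,e\}$&$\{c',d'\}$&$c'\wedge(a'\vee d')$\\
 &2&$\{c,d\}$&$\{c',e'\}$&$c'$\\
 &3&$\{a,e\}$&$\{a',e'\}$&$a'$\\
 &4&$\{a,c,e\}$&$\{e'\}$&none
\end{tabular}
\end{table}

\begin{pf}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:prog}(a), Lemma~\ref{lem:prog}(c) and Lemma~\ref{lem:leak}. We
obtain a $b$-ary program of constant arity $q$ with
\[
r\le(1+\delta)\,t/\log_2b+\Oh(\log|\varphi|)
\]
registers. It accepts if $\varphi$ is satisfiable, and it has no complete leaky
execution otherwise.

\emph{Construction.} For each register, and each two instructions $i<j$ that name it
consecutively, take a new copy of the link. We say that this copy \emph{starts} at
$i$ and \emph{ends} at $j$. Let $P_i$ consist of the left ports of the links starting
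at $i$ and the right ports of those ending at $i$. The sets $P_i$ have bounded size
and partition the ports.

Call $Q\subseteq P_i$ \emph{legal} if instruction $i$ has an allowed pair such that:
\begin{itemize}
\item each register named for the first time has old value $0$;
\item on each link ending at $i$, the set $Q$ selects $R_s$, where $s$ is the old value
of that link's register;
\item on each link starting at $i$, the set $Q$ selects $L_s$, where $s$ is the new
value of that link's register.
\end{itemize}

A \emph{guard} for a set $C$ of inputs is a new state with a self-loop, an edge from
each member of $C$, and no other edges. For every port $u$, add an input $\hat u$ and
a guard for $\{u,\hat u\}$. For every $i$ and every illegal $Q\subseteq P_i$, add a
guard for
\begin{equation}\label{eq:guard}
\{\hat u:u\in Q\}\ \cup\ (P_i\setminus Q).
\end{equation}
Let $k$ be the number of ports. The construction takes polynomial time. Its state
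digraph is a disjoint union of self-loops and state digraphs of links, which gives
$\bar A\in\A_b$ and the last assertion of the theorem.

\emph{Correctness.} A guard is a source and can be matched by its self-loop. The
states of a link receive edges only from that link. By Proposition~\ref{prop:lin},
a set $\J$ is therefore feasible if and only if it covers all guards and restricts
to a feasible set in every link. If $|\J|\le k$, the guards of the pairs force $\J$ to
contain exactly one of $u,\hat u$ for each port $u$. Such a set misses~\eqref{eq:guard}
precisely when $\J\cap P_i=Q$.

Given an accepting execution, select $L_s\cup R_s$ in each link, where $s$ is the
value of its register between the two instructions. Add $\hat u$ for every unselected
port $u$. This gives a feasible set of size $k$.

Conversely, let $\J$ be feasible with $|\J|\le k$. Every $\J\cap P_i$ is legal, so we
can choose an allowed pair witnessing this at every instruction. Suppose that these
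pairs write $s$ at the start of a link and read $s'$ at its end. Then $L_s\cup R_{s'}$
is feasible, and $s'\le s$ by Lemma~\ref{lem:link}. The chosen pairs thus form a
complete leaky execution, and $\varphi$ is satisfiable.

\emph{Width.} Make one bag for each instruction $i$. Put into it the vertex $z$ of
every link that starts at or before $i$ and ends at or after $i$. There are at most
$r+q$ such links. Add $V_L$ for the links starting at $i$, and $V_R$ for those ending
at $i$. Finally, add the inputs $\hat u$ with $u\in P_i$, the guards of these pairs,
and the guards~\eqref{eq:guard} of instruction $i$. Every edge lies in a bag, each $z$
lies in consecutive bags, and every other vertex lies in exactly one. The width is at
most $r+\Oh(1)$.
\end{pf}

\begin{corollary}\label{cor:lower}
For $b\in\{2,3,4,5\}$, the CIS with $\bar A\in\A_b$ is NP-complete. If the pw-SETH
holds, then there is no $\varepsilon\in(0,1)$ for which it can be solved in time
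$\Oh^*((b-\varepsilon)^w)$, even on path decompositions of width $w$.\fin
\end{corollary}

\begin{pf}
Proposition~\ref{prop:lin} gives membership in NP, and Theorem~\ref{thm:hard}, applied
to a decomposition with one bag, gives hardness. Next, write
$b-\varepsilon=b^\lambda$ with $0<\lambda<1$, and fix $\delta$ with
$(1+\delta)\lambda<1$. The logarithmic term in the width contributes only a polynomial
factor. An algorithm as stated would therefore decide 3-CNF formulas of width $t$ in
time $\Oh^*(2^{(1+\delta)\lambda t})$.
\end{pf}

The next result matches all four bounds, and it does so on tree decompositions.

\begin{theorem}\label{thm:alg}
Let $b\in\{2,3,4,5\}$. Given $\bar A\in\A_b$, an arbitrary $\bar B$, and a tree
decomposition of the system digraph of width $w$, the minCIS can be solved
deterministically in time $\Oh^*(b^w)$.\fin
\end{theorem}

\begin{pf}
The proof is given in the Appendix.
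\end{pf}

\section{Polynomial Reduction of the CIS to the Satisfiability and Set Covering
Problems}\label{sec:converse}

We now reverse Theorem~\ref{thm:hard}. This shows that the hypothesis in
Corollary~\ref{cor:lower} is necessary, and it yields a reduction to set covering that
needs no assumption on the dynamics.

\begin{theorem}\label{thm:conv}
Fix $b\in\{2,3,4,5\}$ and $\delta>0$. A CIS instance with $\bar A\in\A_b$ and a path
decomposition of width $w$ can be transformed in polynomial time into a 3-CNF formula
of width at most
\[
(1+\delta)\,w\log_2b+\Oh(\log(n+p))
\]
that is satisfiable if and only if the answer to the instance is yes.\fin
\end{theorem}

\begin{pf}
By Lemma~\ref{lem:prog}(c) and (b), it suffices to build an equivalent $b$-ary program
with $w+\Oh(\log(n+p))$ registers. We may assume that $0\le k\le p$. Supersets of
feasible sets are feasible, so we may ask for $|\J|=k$.

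Consider the following nondeterministic procedure along the sweep. It remembers which
present inputs are selected, which slots of present vertices are occupied, and one
\emph{flag}, initially down, for each source with a present vertex.
\begin{itemize}
\item When an input enters, guess whether it is selected. If so, add one to a counter
whose modulus exceeds $p$.
\item When an edge $v\to x$ is scanned, it may be chosen, provided that $v^+$ and $x^-$
exist and are free. Whether or not it is chosen, if $v$ is a selected input and $x$ lies
in a source, raise the flag of that source.
\item When a state leaves, require its in-slot to be occupied. When the last state of a
source leaves, require the flag to be up.
\item At the end, require the counter to equal $k$.
\end{itemize}
By Proposition~\ref{prop:lin}, the procedure can succeed exactly on the yes-instances.
It remains to store its memory, apart from the counter, in one $b$-ary register per
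present vertex, so that each event involves a bounded number of registers. An input
needs at most three values: unselected, selected with a free slot, and selected with an
occupied slot.

\emph{Case $b=2$.} A $\J$-matching always exists, so omit all slots. An input now needs
two values. Keep the flag of a source in the register of its first present state, in a
fixed order, and move it when that state changes.

\emph{Case $b=3$.} By Lemma~\ref{lem:sym}, the only slots of states that we need are the
in-slots of $D$ and the out-slots of $\Gamma(D)$. Flags are needed only in $\X_0$, and
are kept as for $b=2$. The sets $D$, $\Gamma(D)$ and $\X_0$ are disjoint, so each state
needs at most two values.

\emph{Case $b=4$.} Use the rule of Lemma~\ref{lem:tri} and omit the flags. Each state
needs two bits.

\emph{Case $b=5$.} We first modify the procedure: the flag of a source $\N$ is also raised
when an edge from $\N$ to a state outside $\N$ is chosen. This does not change the answer.
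Indeed, if a $\J$-matching contains such an edge, then fewer than $|\N|$ of its edges lie
inside $\N$. Some state of $\N$ is then matched to an input, and $\J$ covers $\N$.

While the flag of $\N$ is down, every chosen edge incident with $\N$ has both ends in $\N$.
At a time $\tau$ when $\N$ has a present state, call a set of already scanned edges inside
$\N$ \emph{admissible} if it occupies no slot twice and occupies the in-slots of all states
of $\N$ that have left. Let $\mathcal Q_{\N}(\tau)$ be the set of occupation patterns that
admissible sets induce on the present states of $\N$. We have the following exchange
property.

\begin{quote}
Suppose that a memory content is reachable at time $\tau$, with the flag of $\N$ down. Then
its pattern on $\N$ belongs to $\mathcal Q_{\N}(\tau)$. Replacing that pattern by any member
of $\mathcal Q_{\N}(\tau)$ gives another reachable content.
\end{quote}

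To see this, note that the edges chosen inside $\N$ form an admissible set, and replace
them by any other admissible set. No other chosen edge uses a slot of $\N$, all departure
tests are still passed, and neither the flags nor the counter are affected.

Now let $\N$ have $j\ge1$ present states, and \emph{designate} the first $\min(j,4)$ of them.
We encode their data as follows.
\begin{itemize}
\item If $j\ge4$, the four designated registers jointly store their eight slot bits and the
flag. This is possible because $2\cdot4^4=512\le625=5^4$.
\item If $j\le3$ and the flag is up, each register stores its two slot bits as a value in
$\{0,1,2,3\}$.
\item If $j\le3$ and the flag is down, each register stores the value $4$, and the slot bits
are discarded. To decode, guess any member of $\mathcal Q_{\N}(\tau)$.
\end{itemize}
All states that are not designated, including those outside the sources, store their two
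slot bits directly.

For $j\le3$, the set $\mathcal Q_{\N}(\tau)$ can be computed in polynomial time while the
program is being written. There are at most $4^3$ candidate patterns. Each asks for a
bipartite matching that covers some prescribed vertices and avoids others, which is decided
by one maximum weight matching computation.

For each event, one instruction decodes the relevant registers, performs the event, and
encodes the result. Apart from $\Oh(1)$ registers of the counter, it names only the registers
of the at most two vertices of the event, and those of the states designated in their sources
before or after it. The arity is thus bounded.

Every successful run of the procedure gives an accepting execution, by always guessing the
true pattern. Conversely, the exchange property shows, by induction on the events, that every
register content reached by the program encodes a reachable memory content. An accepting
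execution therefore yields a successful run.
\end{pf}

\begin{corollary}\label{cor:equiv}
For each $b\in\{2,3,4,5\}$, the pw-SETH is false if and only if, for some
$\varepsilon\in(0,1)$, the CIS with $\bar A\in\A_b$ can be solved in time
$\Oh^*((b-\varepsilon)^w)$ on path decompositions of width $w$. The same holds for the
minCIS.\fin
\end{corollary}

\begin{pf}
One direction is Corollary~\ref{cor:lower}. For the other, suppose that 3-CNF formulas of width
$t$ can be decided in time $\Oh^*(2^{\lambda t})$ with $0<\lambda<1$. Theorem~\ref{thm:conv}
gives time $\Oh^*(b^{(1+\delta)\lambda w})$ for the CIS, and we take $(1+\delta)\lambda<1$.

For the minCIS, try all $k$ to find the optimal value. Then consider the inputs in turn, and
delete each one whose deletion leaves that value unchanged. The remaining inputs form an
optimal set, and deletions do not increase the width.
\end{pf}

For set covering, width refers to the incidence graph between elements and sets.

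\begin{corollary}\label{cor:cover}
For every $\alpha>\log_25$, there is a polynomial reduction that takes an arbitrary CIS instance
with a path decomposition of width $w$ to a set covering instance with a path decomposition of
width at most $\alpha w+\Oh(\log(n+p))$. If the pw-SETH holds, no such reduction exists for
$\alpha<\log_25$.\fin
\end{corollary}

\begin{pf}
Apply Theorem~\ref{thm:conv} with $b=5$ and then Theorem~\ref{thm:hard} with $b=2$, where
$(1+\delta)^2\log_25\le\alpha$. The resulting $\bar A$ is diagonal, with no zero on its diagonal.
As observed in~\cite{PKA}, such CIS instances are exactly the set covering instances. The
incidence graph is the system digraph without its self-loops. A reduction with
$\alpha<\log_25$, followed by Theorem~\ref{thm:alg} with $b=2$, would solve the general CIS in
time $\Oh^*(2^{\alpha w})$, contrary to Corollary~\ref{cor:lower}.
\end{pf}

\section{Illustrative Example}\label{sec:example}

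Consider the six-state link for $b=5$. Record by a one in row $s$ and column $s'$, both numbered
from $0$ to $4$, that $L_s\cup R_{s'}$ is feasible. Table~\ref{tab:links} gives
\[
M=\begin{bmatrix}
1&0&0&0&0\\
1&1&0&0&0\\
1&1&1&0&0\\
1&0&0&1&0\\
1&1&1&1&1
\end{bmatrix}.
\]
Four behaviors of the left side come from the matching condition: it may or may not supply the
in-slot of $z$, and it may or may not need the out-slot of $z$. The fifth comes from covering.
The selections $L_1$ and $L_2$ both leave the slots of $z$ alone, but only $L_2$ covers the source
$\{z,z'\}$.

Covering does not split the other three behaviors. If the left side supplies the in-slot, it
covers the source. If it takes the out-slot, the matching condition forces an input into the
source on one side or the other. This is why the three bits at $z$ give five cases rather than
eight.

The algorithm of the Appendix distinguishes $L_1$ from $L_2$ by cancellation. The set
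$L_1\cup R_2=\{c,e,c',e'\}$ has exactly one matching, which uses the cycle $z\to z'\to z$. It is
counted once with a plus sign, and once with a minus sign because the source is uncovered. For
$L_2\cup R_2=\{c,d,c',e'\}$, the negative term is absent.

Finally, take $r$ disjoint links. Their left and right sides are separated by $r$ vertices, and
the corresponding feasibility matrix is the Kronecker power $M^{\otimes r}$, which has rank $5^r$.
Hence, independently of any hypothesis, $5^r$ selections on one side of the separator can be told
apart by selections on the other.

\section{Conclusions and Further Research}\label{sec:concl}

Assuming the pw-SETH, the optimal base for the minCIS, as a function of the width of a given
decomposition, is $5$ in general, $4$ for cascades and $3$ for undirected networks. All three
exceed the base $2$ of the set covering instances that establish NP-completeness in~\cite{PKA}. On
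path decompositions, improving any one of these bases would improve all of them, and satisfiability
as well.

Two questions remain. Our hard instances have bounded degrees, but the bound grows as $\delta$ tends
to zero, and we do not know the optimal base for a fixed small degree. It would also be of interest
to determine which bases occur for other classes of dynamics, and whether they are always integers.

\section*{Appendix}

To prove Theorem~\ref{thm:alg}, we first state the standard dynamic program of~\cite{RBR,Book} in
the form that we need.

A \emph{slot system} on a digraph gives each vertex $v$ one or two \emph{modes}. Each mode has a weight
in $\mathbb Z[\xi]$ of degree at most one, and a set of \emph{available} slots contained in
$\{v^-,v^+\}$. For each edge and each choice of modes at its ends, there is a list of permitted subsets
of the slots available at these ends. An empty list forbids that choice of modes.

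A \emph{configuration} assigns a mode to every vertex and a permitted subset to every edge, so that the
subsets are pairwise disjoint and together contain every available in-slot. Its weight is the product of
the weights of its modes. The \emph{size} of a vertex is the sum, over its modes, of $2^s$, where $s$ is
the number of slots available in the mode.

\begin{lemma}\label{lem:dp}
Given a slot system in which every vertex has size at most $b$, and a tree decomposition of width $w$,
the total weight of all configurations can be computed in time $\Oh^*(b^w)$.\fin
\end{lemma}

\begin{pf}
Pass to a nice tree decomposition of the same width, with empty root and leaf bags, in which every edge
is introduced exactly once~\cite{Book}. At a node, let $\sigma$ assign modes to the bag, and let $F$ be a
set of slots available in the bag under $\sigma$. Consider the partial configurations on the vertices and
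edges introduced in its subtree that agree with $\sigma$, occupy exactly $F$ in the bag, and occupy all
available in-slots of forgotten vertices. Let $T(\sigma,F)$ be their total weight, counting only the modes
of forgotten vertices. The number of pairs $(\sigma,F)$ is the product of the sizes in the bag, so it is at
most $b^{w+1}$.

A leaf has the single entry $1$. An introduced vertex takes any mode and has no occupied slot. For an
introduced edge, we sum over its permitted subsets. For a forgotten vertex, we sum over its modes and
occupied slots, requiring its in-slot if available and multiplying by the weight of the mode. These steps
take $\Oh(1)$ ring operations per entry. At a join with child tables $T_1$ and $T_2$,
\[
T(\sigma,F)=\sum_{F'\subseteq F}T_1(\sigma,F')\,T_2(\sigma,F\setminus F').
\]
For fixed $\sigma$ with $s$ available slots, this is a subset convolution, and all its values can be computed
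with $\Oh((s+1)^22^s)$ ring operations~\cite{BHKK}. The sum of $2^s$ over all $\sigma$ is at most $b^{w+1}$.

The root holds the required total. Degrees are bounded by the number of vertices. Coefficients have
polynomially many bits, since each vertex and each edge has a bounded number of choices.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:alg}]
We construct a slot system with sizes at most $b$ and total weight
\begin{equation}\label{eq:Z}
Z(\xi)=\sum_{\J}c_{\J}\,\xi^{|\J|},
\end{equation}
where $c_{\J}>0$ if $\J$ is feasible and $c_{\J}=0$ otherwise. Then $Z=0$ exactly when no feasible set exists.
Otherwise, the least exponent in $Z$ is the optimal value, and an optimal set is found by deleting inputs as in
the proof of Corollary~\ref{cor:equiv}.

\emph{Case $b=5$.} For each source $\N$, let $\pi(\N)$ be the number of perfect matchings of the digraph induced
by $\N$. Compute it by Lemma~\ref{lem:dp} in time $\Oh^*(4^w)$: each state has one mode, of weight $1$ and with
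both slots, and each edge $v\to x$ occupies either nothing or $\{v^+,x^-\}$.

Now define a slot system on the whole system digraph.
\begin{itemize}
\item An input is either \emph{unselected}, with weight $1$ and no slot, or \emph{selected}, with weight $\xi$
and its out-slot. Its size is $3$.
\item Every state has a \emph{live} mode, with weight $1$ and both slots. A state in a source $\N$ also has a
\emph{dead} mode, with no slot. This mode has weight $-\pi(\N)$ for one fixed state of $\N$, and weight $1$ for
the others. The size of a state is at most $4+1=5$.
\item An edge $v\to x$ occupies either nothing or, if both slots are available, $\{v^+,x^-\}$. An edge inside a
source requires its ends to have the same mode. An edge from an input forbids the combination of a selected
tail and a dead head.
\end{itemize}

Fix the set $\J$ of selected inputs, and let $\mathcal W(\J)$ be the set of sources that it does not cover.
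Since sources are connected, the dead states form the union of a family $\mathcal T$ of sources. The permitted
families are exactly the subsets of $\mathcal W(\J)$. For given $\J$ and $\mathcal T$, the configurations
correspond to the $\J$-matchings of the digraph obtained by deleting the sources in $\mathcal T$. Let
$\mu(\J,\mathcal T)$ be their number.

In a $\J$-matching of the whole digraph, the states of an uncovered source $\N$ can only be matched to tails in
$\N$. They therefore use all these tails, and form a perfect matching of $\N$. Consequently,
\[
\mu(\J,\emptyset)=\mu(\J,\mathcal T)\prod_{\N\in\mathcal T}\pi(\N)
\qquad\text{for all }\mathcal T\subseteq\mathcal W(\J).
\]
It follows that
\[
c_{\J}=\sum_{\mathcal T\subseteq\mathcal W(\J)}\mu(\J,\mathcal T)
\prod_{\N\in\mathcal T}\bigl(-\pi(\N)\bigr)
=\mu(\J,\emptyset)\sum_{\mathcal T\subseteq\mathcal W(\J)}(-1)^{|\mathcal T|}.
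\]
This is the number of $\J$-matchings if $\J$ covers every source, and zero otherwise. By
Proposition~\ref{prop:lin}, the total weight has the form~\eqref{eq:Z}.

\emph{Case $b=4$.} Omit the dead modes, and modify the edges as in Lemma~\ref{lem:tri}. All sizes are at most $4$.
The coefficient $c_{\J}$ counts configurations, and by that lemma it is positive exactly when $\J$ is feasible.

\emph{Case $b=3$.} Take $\X_0$ and $D$ from Lemma~\ref{lem:sym}, and modify the system for $b=5$ as follows. Keep
dead modes only in $\X_0$, with $-1$ in place of $-\pi(\N)$. Among the slots of states, keep only the in-slots of
$D$ and the out-slots of $\Gamma(D)$. States now have size at most $2$, and inputs have size $3$. By the same
alternating sum, $c_{\J}$ vanishes unless $\J$ covers all components in $\X_0$. In that case, it counts the
matchings of $D$ to distinct in-neighbors in $\Gamma(D)\cup\J$. Lemma~\ref{lem:sym} gives~\eqref{eq:Z}.

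\emph{Case $b=2$.} In the system for $b=5$, omit all slots and replace $-\pi(\N)$ by $-1$. All sizes are at most $2$.
Now $c_{\J}$ is $1$ if $\J$ covers every source and $0$ otherwise, which suffices because a perfect matching exists.

In each case, Lemma~\ref{lem:dp} computes $Z$ in time $\Oh^*(b^w)$.
\end{pf}

\end{document}
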